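# A fully polynomial simulation scheme for optimal stopping with any number of exercise rights

Claude

*Autonomous unpublished manuscript*

Chen and Goldberg showed that every bounded, path-dependent optimal stopping problem can be solved to accuracy ε from a conditional simulator, in time polynomial in the horizon T for fixed ε. Their bound is exponential in 1/ε and concerns a single exercise right. We remove both limitations. For any number L ≤ T of rights, we compute the optimal value to within ε, and implement an ε-optimal policy, with work polynomial in T and 1/ε. The exponent is an absolute constant, independent of L, and the dimension enters only through the cost of simulating a path and evaluating a payout. We assume nothing about the process beyond bounded payouts. The algorithm is a recursion in three tolerances: an error in price, an error in the number of rights, and a budget for unresolved uncertainty. It closes because of a conservation law, by which every ambiguous exercise decision uses up a definite part of that budget.

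*Key words:* optimal stopping, multiple stopping, swing options, high-dimensional, non-Markovian, nested simulation, fully polynomial approximation scheme

## 1. Introduction

### 1.1. Overview of problem and literature

Let $\mathbf Y=\{Y_t,\ t\in[1,T]\}$ be a stochastic process with natural filtration $\mathcal F$, and let $Z_t=g_t(Y_{[t]})\in[0,1]$ be a payout depending on the history $Y_{[t]}=(Y_1,\dots,Y_t)$. The holder of $L$ rights may exercise at most one per date. Write
$$\mathrm{OPT}_L\triangleq\sup_{\tau_1<\dots<\tau_L}E\Big[\sum_{i=1}^L Z_{\tau_i}\Big],$$
the supremum being over stopping times in $[1,T]$. The case $L=1$ is a Bermudan option. Large $L$ arises in swing contracts, chooser caps and the sale of a limited stock (Meinshausen and Hambly (2004), Carmona and Touzi (2008)). Replacing $Z_t$ by $1-Z_t$ gives the minimization version.

We ask what can be computed when $\mathbf Y$ is known only through a simulator which continues any given history. Plain nested simulation (Broadie and Glasserman (1997)) has cost exponential in $T$. Multilevel methods greatly improve the dependence on ε for fixed $T$, but the bounds of Zhou et al. (2021) and Syed and Wang (2023) still grow at least exponentially in $T$.

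The closest earlier work is Chen and Goldberg (2018, 2026). For $L=1$, they expand the value in a series whose first $k$ terms need $k$ levels of nesting and leave an error of at most $1/(k+1)$. This gives an algorithm of cost $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$. They name faster algorithms and multiple stopping as directions for further work. The on-the-fly gradient methods of Cetin et al. (2025) and Zhang and Jaillet (2025) treat broader allocation problems, with bounds exponential in a power of $1/\epsilon$.

### 1.2. Summary of state-of-the-art

These general guarantees are all exponential in the horizon or in the inverse accuracy. A polynomial algorithm for one right would not by itself settle the problem. The usual reduction nests $L$ stopping problems, each supplying the payout of the next, and so multiplies the exponent by $L$. **Our contribution is a single polynomial bound that holds for every number of rights.**

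## 2. Main Results

### 2.1. Additional notations and computational model

We use the model of Chen and Goldberg. The base simulator takes a possibly empty history and returns an independent continuation. We fix versions of the transition kernels and compute all conditional expectations from them, so that statements hold at every history.

One unit of *work* is a simulator call, a payout evaluation, a uniform random number, or an elementary real operation (including comparison, rounding and powers). If a simulator call takes time $C$ and a payout evaluation takes time $G$, the running time is at most $(C+G+1)$ times the work. The letter $K$ denotes absolute constants, which may change from line to line.

### 2.2. Main algorithmic results

**THEOREM 1.** *There exist an absolute constant $\kappa$ and a randomized algorithm with the following property. For every process with payouts in $[0,1]$, every $L\in[1,T]$, and all $\epsilon,\delta\in(0,\frac12)$, it uses work at most $(T/\epsilon)^{\kappa}\log(1/\delta)$, and with probability at least $1-\delta$ returns a number within $\epsilon$ of $\mathrm{OPT}_L$.*

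**COROLLARY 1.** *In the same setting, some randomized exercise policy has expected payout at least $\mathrm{OPT}_L-\epsilon$ and can be implemented online with total work $(T/\epsilon)^{K}$.*

These results also cover swing contracts allowing up to $q$ units per date, with a random concave payout whose increments lie in $[0,1]$. One splits each date into $q$ dates, one per increment, and replaces $T$ by $qT$.

The exponent given by our proof is enormous. Theorem 1 establishes polynomial complexity, and we make no claim of practical efficiency.

### 2.3. Outline of rest of paper

Section 3 states the recursive form of our result and proves the conservation law. Section 4 turns one step of the recursion into a stopping game. Section 5 solves that game by simulation and completes the proofs. Section 6 lists open directions, and Section 7 proves a technical lemma.

## 3. Marginal values, three tolerances, and a conservation law

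### 3.1. Marginal values

A *curve* is a nonincreasing map $f:\mathbb Z\to[0,1]$ which equals 1 far to the left and 0 far to the right. For $z\in[0,1]$, let
$$(I_zf)(x)\triangleq\mathrm{median}\big(z,f(x),f(x-1)\big).$$
This inserts $z$ into the sorted list $f$. The map $I_z$ is monotone, and $\sum_x(I_zf-f)(x)=z$.

Let $V_t(x)$ be the optimal value at date $t$ when at most $x$ rights may still be used. Put $X_t(x)=V_t(x)-V_t(x-1)$ for $x\ge1$, and $X_t(x)=1$ for $x\le0$. With $c=E[X_{t+1}|\mathcal F_t]$, Bellman's equation reads
$$V_t(x)=E[V_{t+1}(x)|\mathcal F_t]+(Z_t-c(x))^+ .$$
Taking differences shows by backward induction that $X_t$ is a curve, and that
$$X_{T+1}(x)=\mathbf 1\{x\le0\},\qquad X_t=I_{Z_t}E[X_{t+1}|\mathcal F_t].\tag{1}$$
This recursion is classical (Derman et al. (1972), Kennedy (1986)). Since payouts are nonnegative, $\mathrm{OPT}_L=\sum_{x=1}^LE[X_1(x)]$.

A *lower field* is an adapted sequence of curves with $\Lambda_{T+1}=X_{T+1}$ and $\Lambda_t\le I_{Z_t}E[\Lambda_{t+1}|\mathcal F_t]$. Its *defect* at date $t$ is the $\ell^1$ distance between the two sides. It has *area at most $S$* if, from every history, the expected sum of present and future defects is at most $S$. Upper fields are defined with the reverse inequality. All our fields are constant outside a deterministic finite range of $x$. By the two properties of $I_z$, a lower field of area at most $S$ satisfies
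$$\Lambda_t\le X_t,\qquad \sum_x(X_t-\Lambda_t)(x)\le S.\tag{2}$$

**THEOREM 2.** *There are absolute constants $K,\kappa_0$ and a randomized algorithm* Low *with the following property. For every instance and all real $m,\eta,S>0$, there is a lower field $\Lambda$ of area at most $S$ such that, at every date $t$, history and $x\in\mathbb Z$, with probability at least $\frac34$,*
$$\Lambda_t(x+\lfloor m\rfloor)-\eta\ \le\ \mathrm{Low}_{m,\eta,S}(x)\ \le\ X_t(x).\tag{3}$$
*The work is at most $KT^K\max(1,N)^{\kappa_0}$, where $N\triangleq T^2/(m\eta S)$.*

The curves $x\mapsto1-X_t(T-t+2-x)$ solve (1) for the payouts $1-Z_t$. Applying Low to that instance gives an algorithm Up of the same cost, and an upper field $U$ of area at most $S$, with
$$X_t(x)\ \le\ \mathrm{Up}_{m,\eta,S}(x)\ \le\ U_t(x-\lfloor m\rfloor)+\eta.\tag{4}$$

### 3.2. Simple intuition

Each recursive call loosens one tolerance by a large factor $g$, and tightens the other two by much less. As in multilevel Monte Carlo (Giles (2008)), such calls are cheap enough that we can afford many of them.

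Calls with a loose area budget settle most exercise decisions accurately. Calls with a loose price tolerance confine each value to a short interval, which lets us compress long runs of settled decisions. The tolerance in the number of rights lets us subsample the unsettled decisions, in the spirit of selection by sampling (Floyd and Rivest (1975)). If too many decisions are unsettled, we cut the computation short using a call with a loose tolerance in the number of rights. This costs area. The next lemma shows that unsettled decisions are rare enough for the cost to fit within the budget.

### 3.3. Few dates are ambiguous

**LEMMA 1.** *Let $\Lambda$ and $U$ be a lower and an upper field, each of area at most $S$, and let $\theta>0$. Call date $t$ ambiguous if $\Lambda_t(x)+\theta<Z_t<U_t(x)-\theta$ for some $x$. From every history, the expected number of present and future ambiguous dates is at most $8S/\theta$.*

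*Proof:* Put $\zeta=\theta/2$. For a curve $f$ and $p\in[0,1)$, let $n_f(p)=\max\{x:f(x)>p\}$. For curves $f,h$, define
$$\Phi(f,h)\triangleq\sum_x\big(h(x)-f(x)-\zeta\big)^+=\int_{[0,1-\zeta)}\big(n_h(p+\zeta)-n_f(p)\big)^+dp.$$
Inserting $z$ adds $\mathbf 1\{p<z\}$ to $n_f(p)$. Inserting it into both curves therefore lowers $n_h(p+\zeta)-n_f(p)$ by one for $p\in[z-\zeta,z)$, and changes nothing for other $p$. Hence $\Phi$ does not increase. It decreases by exactly $\zeta$ if $f(x)+\zeta<z<h(x)-\zeta$ for some $x$.

Let $A_t$ be this last event for $f=E[\Lambda_{t+1}|\mathcal F_t]$, $h=E[U_{t+1}|\mathcal F_t]$ and $z=Z_t$. Let $D_t$ be the sum of the two defects. Since $\Phi$ is convex and 1-Lipschitz in $\ell^1$,
$$0\le\Phi(\Lambda_t,U_t)\le E[\Phi(\Lambda_{t+1},U_{t+1})|\mathcal F_t]-\zeta\mathbf 1_{A_t}+D_t .$$
As $\Phi$ vanishes at date $T+1$, the expected number of dates at which $A_t$ occurs is at most $2S/\zeta$. The same bound holds for the dates with $D_t\ge\zeta$.

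At an ambiguous date with $D_t<\zeta$, we have $f(x)\le I_zf(x)<z-\zeta$ and $I_zh(x)>z+\zeta$. The latter forces $h(x)>z+\zeta$, so $A_t$ occurs. Adding the two bounds gives $4S/\zeta=8S/\theta$. *Q.E.D.*

### 3.4. The recursive calls and the new field

If $m\ge T$, $\eta\ge1$ or $S\ge T$, then Low returns $\mathbf 1\{x\le0\}$. This satisfies (3) with $\Lambda=X$ in the first two cases, and with $\Lambda_t=X_{T+1}$ in the third. These *trivial cases* include every case with $N\le1$. From now on we assume that none of them applies.

Let $g_*$ be a sufficiently large absolute constant. Set $g_1=\max(g_*,T,1/\eta)$ and $g_{j+1}=g_j^{9/10}$, and let $J$ be the last index with $g_J\ge g_*$. (Henceforth $g_j$ denotes these scales, and payouts are written $Z_t$.) Then $g_J<g_*^{10/9}$ and $\sum_{j\le J}g_j^{-1/2}\le2g_*^{-1/2}$. Put $m'=\lfloor m/8\rfloor$, $\eta'=\eta/16$ and $w_0=1$. For $j\in[1,J]$, put
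$$b_j=g_j\eta,\qquad w_j=\max(1,\lfloor mg_j^{-10}\rfloor),\qquad p_j=g_j^{-14},\qquad k_j=\lceil g_j^{17}\rceil .$$
Stage $j$ uses the following calls.

| Name | Algorithm | Tolerances |
|---|---|---|
| $P_j$ | Low | $(m/8,\ g_j\eta,\ S/\sqrt{g_j})$ |
| $Q_j$ | Low | $(g_jm,\ \eta',\ S/\sqrt{g_j})$ |
| $F_j^-,\ F_j^+$ | Low, Up | $(m/8,\ \eta',\ g_jS)$ |

Each call divides $N$ by at least $g_j^{1/4}\ge2$. We may thus assume by induction that (3) and (4) hold for these calls.

Call a date *$j$-ambiguous* if it is ambiguous, with $\theta=\eta'$, for the fields of $F_j^\pm$. We now define the field $\Lambda$ of Theorem 2, which is used only in the analysis. Let $\Lambda_{T+1}=\Gamma_{T+1}=X_{T+1}$. For $t\le T$, let $\Gamma_t$ be the pointwise minimum of $I_{Z_t}E[\Lambda_{t+1}|\mathcal F_t]$ and the date-$t$ curves of the fields of all $P_j$ and $Q_j$. Set
$$\Gamma^j_t(y)=\begin{cases}\Gamma_t(y),&\text{if }\Gamma_t(y)\ge Z_t+b_j,\\ \max\big\{\Gamma_t(y+\lfloor g_jm\rfloor),\ \min(\Gamma_t(y),Z_t-b_j)\big\},&\text{otherwise,}\end{cases}$$
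$$\Lambda_t=\Gamma_t-\sum_{j=1}^J\frac{p_j}{w_j}\,\mathbf 1\{t\text{ is }j\text{-ambiguous}\}\,(\Gamma_t-\Gamma_t^j).\tag{5}$$

**LEMMA 2.** *$\Lambda$ is a lower field of area at most $S$.*

*Proof:* Each $\Gamma^j_t$ is a curve below $\Gamma_t$, and (5) is a convex combination of curves. So $\Lambda$ is a lower field, and it lies below the fields of all $P_j$ and $Q_j$. By monotonicity of $I_z$, the defect caused by taking the minimum is at most the sum of their defects. This contributes area at most $2S\sum_jg_j^{-1/2}$.

Let $\hat\Gamma$ be the projection of $\Gamma_t$ onto $[Z_t-b_j,Z_t+b_j]$. Then $(\Gamma_t-\Gamma_t^j)(y)\le\hat\Gamma(y)-\hat\Gamma(y+\lfloor g_jm\rfloor)$, which sums over $y$ to at most $2b_jg_jm$. Also $p_j/w_j\le2g_j^{-4}/m$. By Lemma 1, the $j$th term of (5) contributes area at most
$$\frac{2}{g_j^4m}\cdot\frac{8g_jS}{\eta'}\cdot2b_jg_jm=\frac{512\,S}{g_j}.$$
For $g_*$ large, the total is at most $S$. *Q.E.D.*

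## 4. A stopping game for one step of the recursion

Until Section 5.3 we analyze an *ideal execution*, in which the result of each recursive call and each sample average is projected onto the interval where it is promised to lie. In particular, (3) and (4) hold surely for the recursive calls.

Fix a query at date $t_0$ and index $x_0$. The game follows a simulated continuation of the given history, beginning with date $t_0$ itself. It carries an integer index, initially $x_0+\lfloor m/2\rfloor$.

### 4.1. Definition of the game

Each date is a *node* and carries an interval $[\alpha,\beta]$. Write $\langle v\rangle$ for the projection of $v$ onto the current interval. To *tighten by $[u,v]$* is to replace the interval by $[\langle u\rangle,\langle v\rangle]$.

At date $T+1$, the interval is the single point $X_{T+1}(x)$ and the game ends. At a date $t\le T$, with index $x$ and payout $z=Z_t$, the node starts *open*, with interval $[0,1]$ and weight 1. Steps $j=1,\dots,J$ are applied for as long as it remains open.

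**Step $j$.**

(a) Compute $o=P_j(x)$ and tighten by $[o,o+b_j]$.

(b) If $z\le o$ or $z\le F_j^-(x-m')+2\eta'$, tighten by $[z,\infty]$ and close the node as a *skip*. The index is unchanged.

(c) Otherwise, if $z\ge o+b_j$ or $z\ge F_j^+(x+m')-2\eta'$, tighten by $[-\infty,z]$ and close the node as a *take*. The index for the next date is $x-w_{j-1}$.

(d) Otherwise, with probability $1-w_{j-1}/w_j$, set the weight to 0 and close the node, leaving the index unchanged. With the remaining probability the node *survives* step $j$ and gets weight $w_j$. A survivor is *reset* with probability $p_j$: its interval becomes the point $\langle\max(o,Q_j(x))\rangle$ and the game ends. Any other survivor stays open.

We group nodes into segments. A *0-segment* draws the next date and consists of that one node, before any step is applied. (The very first draw is degenerate and gives date $t_0$.) A *$j$-segment* runs $(j-1)$-segments in succession, applying step $j$ to the open last node of each. It finishes when the game ends, or at the first node still open after step $j$, which is its *exit*. The game itself is a succession of $J$-segments.

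For $j\ge1$, at most $k_j$ of the $j$-segments are allowed within one $(j+1)$-segment, or within the whole game if $j=J$. If the last permitted one reaches an exit, that node is *capped*: its interval becomes $\{\alpha\}$ and the game ends.

Values are defined backwards. A node at which the game ends is worth its one point. A closed node is worth $\langle c\rangle$, where $c$ is the conditional expected value of the next node. A node still open after step $J$ is a *branching node*, worth
$$\big\langle\max\{c_0,\min(z,c_1)\}\big\rangle,\tag{6}$$
where $c_0$ and $c_1$ are the continuation values at indices $x$ and $x-w_J$.

We will later tighten closed nodes further, so we need bounds that are unaffected by this. Put $\Theta^-=\Gamma_t(x+m')$ and $\Theta^+=X_t(x)$. By (3),
$$\Theta^--b_j\le P_j(x)\le\Theta^+\qquad\text{for every }j.\tag{7}$$
Let $v^-$ be the value of the game when closed nodes are instead worth $\langle\min(\Theta^-,c)\rangle$. Let $v^+$ be its value when they are worth $\langle\max(\Theta^+,c)\rangle$.

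These are values of finite-horizon games of perfect information between players Max and Min. At a closed node of the first game, Max may stop for $\alpha$ and Min for $\langle\Theta^-\rangle$. At a closed node of the second, Max may stop for $\langle\Theta^+\rangle$ and Min for $\beta$. At a branching node, they may stop for $\alpha$ and $\beta$ respectively. If neither does, Max chooses whether to lower the index by $w_J$, and if he lowers it, Min may stop for $z$.

### 4.2. Accuracy of the game

**LEMMA 3.** *$v^-\ge\Lambda_{t_0}(x_0+\lfloor m\rfloor)-3\eta'$ and $v^+\le X_{t_0}(x_0)+3\eta'$.*

*Proof:* Consider a node at date $t\le T$ with index $x$. For integers $y\ge x+m'$ and $y'\le x-m'$, the following hold.

1. Always $\alpha\le X_t(y')+2\eta'$. Unless the node is reset or capped, $\beta\ge\Gamma_t(y)-2\eta'$.
2. Once part (a) of step $j$ has been applied, $\alpha\ge\Gamma_t(y)-b_j$ and $\beta\le X_t(y')+b_j$.
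3. At a skip, $\alpha\ge\min(z,\Gamma_t(y))$. At a take, $\beta\le\max(z,X_t(y'))$.
4. A reset at step $j$ pays at least $\Gamma^j_t(y)-\eta'$. Its conditional probability is at most $(p_j/w_j)\mathbf 1\{t\text{ is }j\text{-ambiguous}\}$.

To see this, note that by (7), part (a) preserves the inequalities $\alpha\le X_t(y')$ and $\beta\ge\Gamma_t(y)$. This gives facts 2 and 3. A skip implies $z\le X_t(y')+2\eta'$, a take implies $z\ge\Gamma_t(y)-2\eta'$, and $Q_j(x)\le X_t(y')$. This gives fact 1. If part (d) is reached, then (3) and (4) show that the date is $j$-ambiguous, with witness $x$. Moreover $o>z-b_j$, $\Gamma_t(y)\le o+b_j<z+b_j$, and $Q_j(x)\ge\Gamma_t(y+\lfloor g_jm\rfloor)-\eta'$. A node survives step $j$ with probability at most $1/w_j$, so fact 4 follows.

*A strategy for Max in the first game.* Max keeps a shadow index $y$, initially $x_0+\lfloor m\rfloor$. On arrival at date $t$, with $f=E[\Lambda_{t+1}|\mathcal F_t]$, he sets $\chi_t=\mathbf 1\{z>f(y)\}$. His next shadow index will be $y-\chi_t$. Then
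$$\Gamma_t(y)\le f(y-\chi_t),\qquad\text{and}\qquad\Gamma_t(y)\le z\ \text{ if }\chi_t=1.\tag{8}$$
He stops at a skip if $\chi_t=1$. At a branching node, he lowers the index exactly when $\chi_t=1$. So whenever play continues past a node of final weight $\omega_t$, the index falls by at least $\chi_t\omega_t$, and $y-x$ increases by at least $\chi_t(\omega_t-1)$.

Let $\Sigma^j$ be the running sum of $\chi_t$ times the change of weight at step $j$. Then $\sum_j\Sigma^j$ is the running sum of $\chi_t(\omega_t-1)$. Each $\Sigma^j$ is a martingale, and it vanishes if $w_j=1$. The conditional variance of an increment is at most $w_j^2$ times the probability of survival. The expected number of survivors of step $j$ is at most $1/p_j$, because each one ends the game with probability $p_j$. Hence $\Sigma^j$ has variance at most $m^2g_j^{-6}$.

By Doob's inequality, $|\Sigma^j|$ reaches $m/g_j$ with probability at most $g_j^{-4}$. Call this a *$j$-alarm*. Max also stops at any node where an alarm occurs. By Markov's inequality, a $j$-segment is capped with probability at most $1/(p_jk_j)\le g_j^{-3}$.

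On arrival at every node, $y\ge x+m'$. This is immediate if all $w_j=1$. Otherwise $m\ge g_*^{10}$, so initially $y-x-m'\ge m/4\ge\sum_jm/g_j$, and no alarm has yet occurred.

Let $\xi_t=\Gamma^j_t(y)$ if the node is reset at step $j$, and $\xi_t=\Gamma_t(y)$ otherwise. By fact 4 and (5), the expectation of $\xi_t$ on arrival is at least $\Lambda_t(y)$. If play continues, then by (8) the expected value of $\Lambda_{t+1}$ at the next shadow index is at least $\xi_t$. So $\xi$ at the final node has expectation at least $\Lambda_{t_0}(x_0+\lfloor m\rfloor)$, whatever Min does.

By facts 1–4, (8), and $\Theta^-\ge\Gamma_t(y)$, the payoff is at least $\xi-2\eta'$, less a further $b_j$ in case of a $j$-alarm or a capped $j$-segment. The same bound holds at date $T+1$, as $x\le y$. Since $\sum_jb_j(g_j^{-4}+g_j^{-3})\le\eta'$, the first claim follows.

*A strategy for Min in the second game.* Min keeps a shadow index $y'$, initially $x_0$. With $f=E[X_{t+1}|\mathcal F_t]$, she lowers it by $\chi_t=\mathbf 1\{z\ge f(y'-1)\}$. Then $X_t(y')\ge f(y'-\chi_t)$, and $X_t(y')\ge z$ if $\chi_t=0$.

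When $\chi_t=0$, she stops at a take, and she stops for $z$ if Max lowers the index at a branching node. She also stops at alarms, defined as above from her own $\chi_t$. Whenever play continues, the index falls by at most $\chi_t\omega_t$, so $y'\le x-m'$ on arrival at every node. The bound on the probability of alarms holds for every strategy of Max. The process $X_t(y')$ is a supermartingale. By facts 1–3, the payoff is at most $X_t(y')+2\eta'$, plus $b_j$ at a $j$-alarm. This proves the second claim. *Q.E.D.*

## 5. Simulation analysis, and Proofs of Theorems 1 - 2 and Corollary 1

Each play has a bounded number of branching nodes, but it may have many closed nodes. We remove most of these, stage by stage.

### 5.1. Compressing a chain

A *chain* is an adapted sequence of nodes $i=1,\dots,\nu$ in a filtration $\mathcal G$, where $\nu$ is a stopping time. Node $i$ carries an interval $[\alpha_i,\beta_i]$ and a real *transfer* $r_i$. The chain has:

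- *length* at most $n$ if $\nu\le n$;
- *width* at most $b$ if $\beta_i-\alpha_i\le b$ for all $i$;
- *spread* at most $R$ if, for all $i$, conditionally on $\mathcal G_{i-1}$ the variable $r_i+\alpha_i$ lies in an interval of length $R$.

For an adapted process $\Theta$, define
$$v_\nu=\langle\Theta_\nu\rangle,\qquad v_i=\big\langle\min(\Theta_i,E[r_{i+1}+v_{i+1}|\mathcal G_i])\big\rangle,\qquad\mathrm{Val}^-(\Theta)=E[r_1+v_1].$$
Define $\mathrm{Val}^+(\Theta)$ in the same way with max in place of min. These are values of stopping games of the kind introduced by Dynkin (1969).

**LEMMA 4.** *Let $\mathcal C$ be a chain of length at most $n\ge2$, width at most $b$ and spread at most $R$, and let $0<\iota\le b$. In the ideal execution, one can construct a chain $\mathcal C'$ with the following properties.*

1. *Its nodes are nodes of $\mathcal C$, selected at randomized stopping times, and carry subintervals of their old intervals. Its last node is either node $\nu$ with its interval unchanged, or has a one-point interval.*
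2. *It has length at most $K(b/\iota)^4n^{3/4}$ and spread at most $Kbn^{1/4}$.*
3. *For every adapted $\Theta$,*
$$\mathrm{Val}^-_{\mathcal C'}(\Theta)\ge\mathrm{Val}^-_{\mathcal C}(\Theta)-K\iota,\qquad \mathrm{Val}^+_{\mathcal C'}(\Theta)\le\mathrm{Val}^+_{\mathcal C}(\Theta)+K\iota.$$
4. *For $u\ge1$, a continuation of $\mathcal C'$ from its start or from any node can be generated using $(un(R+b)/\iota)^K$ continuations of $\mathcal C$ and operations. Each sample average used needs projection with conditional probability at most $e^{-u}$.*

The construction does not depend on $\Theta$. We defer the proof to the technical appendix.

### 5.2. The compressed game

A segment is a chain with zero transfers. We define *compressed* segments recursively, leaving 0-segments as they are. A compressed $j$-segment is built in three operations.

1. Follow the definition of a $j$-segment, using compressed $(j-1)$-segments. Any last node other than an exit ends the game.
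2. At every node except the last, draw a fresh $o=P_j(x)$ and tighten by $[o,o+b_j]$.
3. Apply Lemma 4 with $n=\lceil g_j^{6000}\rceil$, $b=b_j$, $R=\eta g_j^{2000}$ and $\iota=\iota_j\triangleq\eta g_j^{-181}$.

The hypotheses of Lemma 4 hold. The width is at most $b_j$, since an exit has already been tightened in step $j$. For $j=1$, the length is at most $T+1$ and the spread is at most $1\le\eta g_1$. The output of stage $j$ has length at most $g_j^{5229}$ and spread at most $\eta g_j^{1502}$. The input of stage $j+1$ therefore has length at most $k_jg_j^{5229}\le g_{j+1}^{6000}$, and spread at most $\eta g_j^{1502}+b_j\le\eta g_{j+1}^{2000}$.

Let $\hat v$ be the value of the game built from compressed $J$-segments. Here closed nodes are worth $\langle c\rangle$, branching nodes follow (6), and continuation values include the transfers.

**LEMMA 5.** *$\Lambda_{t_0}(x_0+\lfloor m\rfloor)-\eta/4\le\hat v\le X_{t_0}(x_0)+\eta/4$.*

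*Proof:* Let $\Theta=\Theta^-$ at closed nodes. At an exit, let $\Theta$ be an arbitrary function of its history, index and interval. We claim that, from any start, the compressed $j$-segment has $\mathrm{Val}^-$ at least that of the original $j$-segment minus $e_j$, where
$$e_1=K\iota_1,\qquad e_j=k_{j-1}e_{j-1}+K\iota_j .$$

The value of everything following an exit of a $(j-1)$-segment is such a function of that exit. Also $\mathrm{Val}^-$ is monotone and 1-Lipschitz in this function for the supremum norm. Replacing the $(j-1)$-segments one at a time, starting from the last, therefore loses at most $k_{j-1}e_{j-1}$, and loses nothing if $j=1$. Operation 2 cannot lower $\mathrm{Val}^-$, because $o+b_j\ge\Theta^-$ by (7). Operation 3 loses at most $K\iota_j$. This proves the claim.

Rule (6) is also monotone and 1-Lipschitz, and dropping the minimum with $\Theta^-$ can only raise values. Since $\prod_{i\ge j}k_i\le g_j^{180}$,
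$$\hat v\ge v^--k_Je_J\ge v^--K\eta\sum_jg_j^{-1}\ge v^--\eta' .$$
In the same way, using $o\le\Theta^+$, we get $\hat v\le v^++\eta'$. Lemma 3 completes the proof. *Q.E.D.*

### 5.3. Proof of Theorem 2

*Proof of Theorem 2:* We now regard $g_*$ as fixed. Since $g_J<g_*^{10/9}$, each play of the compressed game has a bounded number of nodes. Each conditional expectation in its backward recursion is that of a variable with conditional range at most $K\eta$.

Evaluate this recursion by plain nested simulation, with $q$ independent samples for each conditional expectation. The mean absolute error at a node is at most twice the sum of $K\eta/\sqrt q$ and the largest mean absolute error one level further on. An absolute constant $q$ therefore gives error at most $\eta/4$ with probability at least $7/8$. This uses a bounded number of continuations of compressed $J$-segments. Low returns the estimate minus $\eta/2$. By Lemma 5, the ideal execution satisfies (3) with probability at least $7/8$, and Lemma 2 bounds the area.

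We next remove the idealization. Let $s\ge1$, and take $u=sg_j$ in Lemma 4 at stage $j$. Answer each recursive call at that stage by the median of $O(sg_j)$ independent runs. It then leaves its promised interval with probability at most $e^{-sg_j}$.

One stage-$j$ continuation uses at most $(sg_j)^K\le g_j^{K(1+\log s)}$ stage-$(j-1)$ continuations, recursive runs and operations. Since $\prod_{i\ge j}g_i\le g_j^{10}$, the whole algorithm uses at most $Kg_j^{K(1+\log s)}$ of these at stage $j$. Run the real and ideal executions with the same randomness. They agree unless some projection alters a result, which has probability at most
$$\sum_jKg_j^{K(1+\log s)}e^{-sg_j}.$$
For a large absolute constant $s$, this is at most $1/8$. This proves (3).

It remains to bound the work. With $s$ fixed, there is an absolute constant $K_1$ such that stage $j$ makes at most $K_1g_j^{K_1}$ recursive runs. Since $1/\eta\le N$, we may also choose $K_1$ so that all other work, including trivial calls, is at most $K_1(TN)^{K_1}$. Choose $\kappa_0\ge K_1$ so large that $\sum_jK_1g_j^{K_1-\kappa_0/4}\le\frac12$. This can be done uniformly, because $g_j\ge2^{J-j}g_*$. By induction, the work of a nontrivial call is at most
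$$K_1(TN)^{K_1}+\sum_jK_1g_j^{K_1}\cdot2K_1T^{K_1}\big(Ng_j^{-1/4}\big)^{\kappa_0}\le2K_1T^{K_1}N^{\kappa_0}.$$
*Q.E.D.*

### 5.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1:* For $\zeta\in(0,\frac12)$, take $m=\frac12$ and $\eta=S=\zeta/4$. By (2) and (3), Low estimates $X_t(x)$ to within $\zeta/2$. Amplifying by medians and averaging over $O(\zeta^{-2})$ draws of the next date, we can estimate $E[X_{t+1}(x)|\mathcal F_t]$ to within $\zeta$, with probability at least $\frac34$ and work $(T/\zeta)^K$.

Do this at $t=0$ with $\zeta=\epsilon/L$ for each $x\in[1,L]$, using medians to reduce each failure probability to $1/(4L)$. The sum of the estimates is within $\epsilon$ of $\mathrm{OPT}_L$ with probability at least $\frac34$. Return the median of $O(\log(1/\delta))$ such sums. *Q.E.D.*

*Proof of Corollary 1:* At date $t$ with $x\ge1$ rights left, estimate $c=E[X_{t+1}(x)|\mathcal F_t]$ to within $\epsilon/(2T)$, with failure probability at most $\epsilon/(2T)$. Exercise if $Z_t$ is at least the estimate. A wrong decision loses $|Z_t-c|\le1$ in Bellman's equation, and loses at most $\epsilon/(2T)$ when the estimate is accurate. The expected loss per date is thus at most $\epsilon/T$. Summing over dates completes the proof. *Q.E.D.*

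## 6. Conclusion

Given a conditional simulator, bounded optimal stopping has a fully polynomial additive approximation scheme, however many rights there are. Two questions remain.

**The size of the exponent.** Our constants are compounded by the final nested simulation. A small explicit exponent will probably need a different way of solving the compressed game.

**Other control problems.** Lemma 1 relies on the marginal values forming one sorted list. Storage and inventory problems with a single stock have a similar structure and are natural next cases. We have no analogue of the lemma for several resources.

## 7. Technical Appendix

### 7.1. Proof of Lemma 4

The proof combines martingale centering, familiar from the duality theory of stopping (Rogers (2002), Haugh and Kogan (2004)), with a version of Doob's crossing argument.

*Proof of Lemma 4:* Put $B=b/\iota$ and $\ell=\lceil n^{1/4}\rceil$. Every estimate or coin attached to a node is generated from the history up to that node, using fresh randomness, and is then added to the filtration. This does not change any conditional expectation defined earlier. We also use that moving every interval endpoint by at most $\zeta$ changes $\mathrm{Val}^\pm$ by at most $\zeta$.

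*Centering.* Let $d_0$ estimate $E[r_1+\alpha_1]$ to within $\iota/n$. At each node $i<\nu$, estimate $E[r_{i+1}+\alpha_{i+1}|\mathcal G_i]-\alpha_i$ to within $\iota/n$, and let $d_i$ be the projection of the estimate onto $[-b,b]$. Replace $r_1$ by $d_0-\alpha_1$, and $r_{i+1}$ by $d_i+\alpha_i-\alpha_{i+1}$.

The continuation value at node $i$ becomes $\alpha_i+d_i+E[v_{i+1}-\alpha_{i+1}|\mathcal G_i]$. The last term lies in $[0,b]$, so projecting $d_i$ has no effect on $v_i$. Hence $\mathrm{Val}^\pm$ change by at most $\iota$.

From now on, add the accumulated transfers to all intervals, values and $\Theta_i$. The transfers then vanish, and node $i$ has interval $[A_i,A_i+h_i]$, where $A_i=d_0+\dots+d_{i-1}$, $h_i\le b$ and $|A_{i+1}-A_i|\le b$.

*Rounding.* Cut the nodes into consecutive blocks of $\ell$, the last block ending at $\nu$. Let $e=e(i)$ be the last node of the block containing $i$, and let $M_i=E[A_e|\mathcal G_i]$. This is a martingale within each block. Estimate it by $\hat M_i$ to within $\iota$, taking $\hat M_e=A_e$. Round $A_i-\hat M_i$ and $A_i+h_i-\hat M_i$ down to multiples $a_i\le c_i$ of $\iota$. Then
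$$c_i-a_i\le2b,\qquad|a_i|,|c_i|\le4\ell b,\qquad|a_e|,|c_e|\le b.$$
At a cost of $2\iota$, we may analyze the intervals $[M_i+a_i,M_i+c_i]$.

*Improving the intervals.* A *level* is a multiple $a$ of $\iota$ with $|a|\le4\ell b$. Let $\tau_i(a)$ be the first $k\ge i$ at which $a_k\ge a$, $c_k<a$, or $k=e(i)$. Define
$$\lambda_i^a=E[\min(a,a_{\tau_i(a)})|\mathcal G_i],\qquad\lambda_i=\max_a\lambda_i^a,$$
$$\rho_i=E[(a_i-a_{\tau_{i+1}(a_i)})^+|\mathcal G_i]\qquad(i<e).$$
Taking $a=a_i$ shows that $\lambda_i\ge a_i$. For every level $a$, one of two cases holds:

- $\tau_i(a)=i$, and then $\lambda_i^a\le a_i$;
- $\tau_i(a)>i$, and then $\lambda_i^a=E[\lambda^a_{i+1}|\mathcal G_i]\le a\le c_i$.

Since $a_i=E[\lambda_{i+1}^{a_i}|\mathcal G_i]+\rho_i$, it follows that
$$\lambda_i\le E[\lambda_{i+1}|\mathcal G_i]+\rho_i\qquad(i<e).\tag{9}$$

Now let $H$ be any process on the block with $H_i\ge a_i$ throughout and $H_i\ge\min(c_i,E[H_{i+1}|\mathcal G_i])$ for $i<e$. The two cases and backward induction give $H\ge\lambda$. Define $-\mu_i$ and $\rho_i'$ in the same way as $\lambda_i$ and $\rho_i$, from the reflected intervals $[-c_i,-a_i]$. Consider the process with $H_e=a_e$, and with $H_i$ the projection of $E[H_{i+1}|\mathcal G_i]$ onto $[a_i,c_i]$. Both the comparison and its reflection apply to it, so
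$$a_i\le\lambda_i\le\mu_i\le c_i .$$

The comparison also shows that the node values defining $\mathrm{Val}^+$ are at least $M+\lambda$, and that those defining $\mathrm{Val}^-$ are at most $M+\mu$. So replacing the intervals by $[M_i+\lambda_i,M_i+\mu_i]$ neither raises $\mathrm{Val}^+$ nor lowers $\mathrm{Val}^-$.

*Definition of $\mathcal C'$.* Keep every block end. At every other node, compute an estimate $\hat\rho_i\in[\rho_i+\rho_i',\ \rho_i+\rho_i'+\iota/n]$, and keep the node with probability $\pi_i=\min(1,\hat\rho_i/\iota)$. Let $n'=\lceil K_2B^4n^{3/4}\rceil$, where the constant $K_2$ is chosen below. If the $n'$th kept node is not $\nu$, collapse its interval to one of its points and end the chain there.

Block ends retain their original intervals. At the other kept nodes, estimate $M_i+\lambda_i$ and $M_i+\mu_i$ to within $2\iota$, put the estimates in order, and project them onto the original interval. These endpoints are within $4\iota$ of the exact ones, which we use in the rest of the analysis. In the original coordinates, the transfer at a kept node is the sum of the centered transfers since the previous kept node.

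Properties 1 and 2 now hold, because consecutive kept nodes are at most $\ell$ apart. The construction nests sample averages three deep. Each average has range at most $R+K\ell b$ and needs accuracy no finer than $\iota/(4n)$. Hoeffding's inequality gives property 4.

*Few nodes are kept.* We prove property 3 for $\mathrm{Val}^-$. The proof for $\mathrm{Val}^+$ is its reflection. Let $v_i$ be the node values for the improved intervals, before any node is discarded. Put
$$\Delta_i=E[v_{i+1}|\mathcal G_i]-v_i,\qquad H_i=v_i-M_i\in[a_i,c_i].$$
Note that $|\Delta_i|\le Kb$. Fix a block, condition on everything before it, and let $D=\sum_{i<e}|\Delta_i|$, the sum being over that block. We claim that
$$E\sum_{i<e}(\rho_i+\rho_i')\le KB^2\big(b+\ell^2E[D]\big).\tag{10}$$

By symmetry it suffices to treat $\rho_i$, that is, to bound the expected sum of the terms $(a_i-a_{\tau_{i+1}(a_i)})^+$. Fix a level $a$. An *excursion* starts at the first node $i<e$ with $a_i=a$ after the previous excursion. It ends at the first $k>i$ with $c_k<a$ or $k=e$. Its *drop* is $H_i-H_k$. Among the nodes of $[i,k)$ whose lower endpoint is $a$, only the last can have a nonzero term, and that term is at most $(a-a_k)^+$.

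If $c_k<a$, the drop is at least $a-c_k\ge\iota$. The term is at most the drop plus $2b$, hence at most $3B$ times the drop. Otherwise $k=e$, which happens at most once per level. In that case the drop is at least $a-b$, and the term is at most $2b\,\mathbf 1\{|a|\le b\}$.

Within the block, $H$ has conditional increments $\Delta_i$. So the expected sum of all drops at level $a$ is at most $E[D]$. The expected sum of the drops with $c_k<a$ is therefore at most
$$E[D]+(b-a)^+\,P(a_i=a\text{ for some }i\text{ in the block}).$$
The levels $a\ge-4b$ contribute at most $KBb$ in total through the second summand. If some $a_i<-4b$, then $H_i<-2b$, whereas $H_e\ge-b$. By optional stopping, this event has probability at most $E[D]/b$. So each level $a<-4b$ contributes at most $5\ell E[D]$ through the second summand. There are at most $9\ell B$ levels, and (10) follows.

*A strategy for Max.* In $\mathcal C'$, let Max stop at the first kept node with $v_i=M_i+\lambda_i$. Fix any stopping rule of Min, and let $\sigma$ be the node at which play ends. The payoff is at least $v_\sigma$, except that it may be $2b$ lower at a collapsed node. Put $D^\pm=\sum_{i<\sigma}\Delta_i^\pm$, so that
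$$E[v_\sigma]=E[v_1]+E[D^+]-E[D^-].$$

We can have $\Delta_i<0$ only if $v_i=M_i+\lambda_i$. Such a node before $\sigma$ was not kept, so it is not a block end and $\pi_i<1$. By (9), $\Delta_i^-\le\rho_i\le\iota\pi_i$. The event $\{\sigma\ge i\}$ is determined before the coin at node $i$ is tossed, and at most one node $i\le\sigma$ with $v_i=M_i+\lambda_i$ is kept. Hence $E[D^-]\le\iota$.

Now sum (10) over the blocks that begin no later than $\sigma$. The nodes from $\sigma$ to the end of its block add at most $K\ell b$ to the total of the $|\Delta_i|$. So the expected number of kept nodes up to $\sigma$ is at most
$$KB^3\Big(\frac n\ell+\ell^3+\frac{\ell^2E[D^++D^-]}{b}\Big)\le KB^3n^{3/4}\Big(1+\frac{E[D^++D^-]}b\Big).$$
By Markov's inequality, for $K_2$ large, the expected loss at the collapsed node is at most $\iota+E[D^++D^-]$. Max's expected payoff is thus at least
$$E[v_1]-2E[D^-]-\iota\ \ge\ E[v_1]-3\iota .$$
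Together with the errors from centering, rounding and estimating endpoints, this proves property 3. *Q.E.D.*
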